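# No finite tame library of special functions gives uniformly fast generators for all elementary log-concave families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal generators for log-concave densities must be given a mode or a mean. We show that this information can be out of reach even when the density is elementary up to its normalization constant. We work with unit-cost real arithmetic and a finite library of special functions that is tame (o-minimal). This allows polynomial roots and the gamma, zeta, error and Lambert functions on their usual real ranges, but excludes unit-cost truncation of unbounded numbers. For each $n\ge2$, we extend the log-gamma, Losev and polynomially tilted secant densities to log-concave families with $n+1$ parameters. These families have no uniformly fast generator, exact or approximate, if every nonalgebraic function in the library has fewer than $n$ arguments. One tame function of $n$ arguments suffices.

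**Keywords:** Expected time analysis; Hilbert's thirteenth problem; Log-concavity; Lower bounds; O-minimality; Random variate generation

## 1. Introduction

Devroye (1984) showed that a log-concave density $f$ with mode $m$ satisfies

$$f(x)\le M\min\left(1,e^{1-|x-m|M}\right),\qquad M=f(m),$$

so that rejection takes four iterations on average. Devroye (2025) obtains uniformly fast generators, that is, generators with uniformly bounded expected time, from several other combinations of the mode, mean, variance and normalization constant. Each of these algorithms needs a location parameter. In the examples of that article, the mean often comes to the rescue when the mode has no formula, sometimes at the price of calling the gamma and zeta functions.

We ask how far this can go. Would a large enough stock of special functions give a uniformly fast generator for every explicit log-concave family? For finite stocks of tame functions, it would not. Our examples are the densities

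$$f_{s,\lambda}(x)\propto e^{\lambda\varphi_s(x)},\qquad s=(s_1,\dots,s_n)\in(0,1)^n,\quad\lambda\ge1,$$

with the strictly concave functions $\varphi_s$ of Table 1. The mode $m=m(s)$ does not depend on $\lambda$.

**Table 1.** Three log-concave families. Sums are over $1\le i\le n$.

| Family | $\varphi_s(x)$ | Support | Equation for the mode |
|---|---|---|---|
| I | $x-e^x-\sum e^{s_ix}$ | $\mathbb R$ | $e^m+\sum s_ie^{s_im}=1$ |
| II | $-\log\left(e^{-x}+e^x+\sum e^{s_ix}\right)$ | $\mathbb R$ | $e^{2m}+\sum s_ie^{(1+s_i)m}=1$ |
| III | $\sum\log(x+s_i)-\log\cosh x$ | $(0,\infty)$ | $\tanh m=\sum 1/(m+s_i)$ |

These grow out of Examples 1, 5 and 8 of Devroye (2025). For $n=0$, family I is a shifted log-gamma density, and family II is a power of a Losev density. For $s=0$ and $\lambda\in\{1,2\}$, family III is a polynomially tilted secant density. Family I also occurs among the flat-prior posteriors for the slope of a Poisson regression without intercept, with $\lambda$ observations at each of the covariate values $1,s_1,\dots,s_n$.

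Fix $n\ge2$. We prove that if a generator uses a finite tame library whose nonalgebraic members have fewer than $n$ arguments, then its expected time, averaged over $s$, tends to infinity with $\lambda$. This holds even if the generator may ask arbitrary yes/no questions about the density, and even if it has a fixed total variation error below one. The threshold $n$ is exact. Behind this is a statement in the spirit of Hilbert's thirteenth problem: $m$ is not a superposition of algebraic operations and analytic functions of fewer than $n$ variables.

Earlier work on uniform speed is mostly constructive. See Devroye (1986), Devroye and Hill (2026), and Devroye (2026), where a known mode and a normalized density yield bounded worst-case time. Chewi et al. (2021) proved a lower bound of order $\log\log\kappa$ on the number of queries for strongly log-concave densities with condition number $\kappa$. Such bounds depend on hiding the density, so they do not apply when the parameters are given. Renegar (1987) proved a $\log\log(1/\varepsilon)$ lower bound for approximating polynomial zeros by arithmetic operations. Rosenlicht (1969), continuing Liouville's work, showed that certain equations like those in Table 1 cannot be solved by algebraic operations, exponentials and integrals. These two results concern a prescribed set of operations, to which one can always add a new special function.

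For arbitrary special functions, Hilbert (1902) noted that some analytic functions of three variables are not superpositions of analytic functions of two. Ostrowski (1920) proved that $\sum_j x^j/j^s$ is not a superposition of algebraic functions and univariate analytic functions, by showing that it satisfies no algebraic differential equation. Our modes do satisfy such equations. Stepanova (2019) constructed differentially algebraic functions of two variables that cannot be built from univariate analytic functions and addition. We need any number of variables, and we must exclude limits of superpositions as well, since a generator reveals the mode only approximately.

Section 2 describes the model, and Sec. 3 gives the upper bounds. The lower bound is stated in Sec. 4. Sections 5 and 6 contain the common part of its proof, and Secs. 7 through 9 finish it for the three families. Section 10 shows that tameness cannot be dropped.

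## 2. Some useful properties of tame libraries

A *library* is a finite list of real functions of one or more real variables. It always contains the four arithmetic operations, $\exp$ and $\log$. Functions are set to zero where they are undefined.

A function is an *algebraic operation* if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients. An example is the largest real root of a polynomial of given degree, as a function of the coefficients. The *arity* of a library is the largest number of arguments of a member that is not an algebraic operation.

A set or function is *definable* if it can be described by a first-order formula using $<$, rational constants and the library. There are countably many definable sets, and $m$ is definable. The library is *tame*, or o-minimal, if every subset of $\mathbb R$ described by such a formula, now with arbitrary real constants, is a finite union of points and intervals.

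Any finite selection from the following list gives a tame library:

- algebraic operations, $\exp$, $\log$, and real analytic functions of any number of variables restricted to compact boxes (Wilkie 1996; van den Dries and Miller 1994);
- $\Gamma$ on $(0,\infty)$ and $\zeta$ on $(1,\infty)$ (Rolin, Servi, and Speissegger 2024);
- antiderivatives of continuous univariate functions definable from the above, such as the error function (Speissegger 1999);
- all functions definable from these, including derivatives, inverses and implicit functions.

We use four standard facts about tame libraries (van den Dries 1998, Chapters 3, 6 and 7).

**(T1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

**(T2)** Given a definable family of nonempty sets, there is a definable function that picks a point from each.

**(T3)** If $g(s,\varepsilon)$ is definable, then for every $s$ it has a limit in $[-\infty,\infty]$ as $\varepsilon\downarrow0$.

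**(T4)** The domain of a definable function splits into finitely many definable sets, on each of which the function agrees with a definable $C^1$ function with open domain.

A *generator* starts with $s_1,\dots,s_n$ in memory and has an i.i.d. sequence $\omega$ of uniform random variables. In one step it may do one of the following:

1. store any measurable function of $(\lambda,\omega)$;
2. apply a library function to stored numbers and store the result;
3. ask any measurable yes/no question about $(s,\lambda,\omega)$;
4. return a stored number and halt.

The choice of the next step depends measurably on $\lambda$, $\omega$ and the earlier answers. The running time $T$ is the number of steps.

This model is generous. Any set-up that involves only $\lambda$ is free, and any acceptance test takes one step, even if it involves the normalization constant. Our upper bounds use only ordinary comparisons and make no use of this generosity.

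## 3. When the mode is available, exactly or approximately

Fix $n$ and a family. By the implicit function theorem, $m$ is analytic on a neighborhood of $[0,1]^n$. In family III we have $m>1/2$, since $\tanh(1/2)<2/3$. By compactness, there is a constant $A\ge1$ such that, for all $s$ and all $|x-m|\le1/2$,

$$|m|\le A,\qquad 1/A\le-\varphi_s''(x)\le A,\qquad|\varphi_s'''(x)|\le A.$$

**Theorem 1.** *Fix $n\ge2$ and a family in Table 1. There is an exact generator with uniformly bounded expected time over the library consisting of arithmetic, $\exp$, $\log$ and $m$. This library is tame and has arity $n$. Without $m$, there is an exact generator with expected time $O(\log\log(\lambda+2))$, uniformly in $s$.*

*Proof.* Put $\delta=1/(2\sqrt{A\lambda})$ and $\theta=1/(8A^2)$. The quantity $\lambda(\varphi_s(m)-\varphi_s(x))$ is at most $1/8$ when $|x-m|\le\delta$, and at least $\theta$ when $|x-m|=\delta$. By concavity,

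$$\lambda(\varphi_s(x)-\varphi_s(m))\le\theta-\frac{\theta|x-m|}{\delta},\qquad\int e^{\lambda(\varphi_s(x)-\varphi_s(m))}\,dx\ge2\delta e^{-1/8}.\tag{1}$$

Hence, for any $z$ with $|z-m|\le\delta$,

$$\lambda(\varphi_s(x)-\varphi_s(z))\le\frac38-\frac{\theta|x-z|}{\delta}.$$

With $\varphi_s=-\infty$ off the support, this justifies the following algorithm.

**Rejection from an approximate mode**

```
set δ = 1/(2√(Aλ)) and θ = 1/(8A²)
let z be any number with |z − m| ≤ δ
repeat  let S be a random sign
        let E and E' be independent exponentials
        set X ← z + SδE/θ
        Accept ← [3/8 − E − E' ≤ λ(φ_s(X) − φ_s(z))]
until Accept
return X
```

The area under the envelope is $2\delta e^{3/8}/\theta$. By (1), the expected number of iterations is at most $8\sqrt e\,A^2$.

If $m$ is in the library, take $z=m$. Otherwise, a bounded number of bisection steps on $\varphi_s'$ gives an error $e_0\le1/(2A^2)$. The errors in Newton's method then satisfy $e_{j+1}\le A^2e_j^2$, so $A^2e_j\le2^{-2^j}$. After $\lceil\log_2\log_2(1/\delta)\rceil$ steps the error is at most $\delta$. ∎

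It also follows from (1) that a random variable $X$ with density $f_{s,\lambda}$ satisfies

$$\mathsf P\{|X-m|>\varepsilon\}\le\frac2\theta\,e^{-\theta\varepsilon/\delta}.\tag{2}$$

## 4. When all special functions have fewer than $n$ arguments

**Theorem 2.** *Fix $n\ge2$, a family in Table 1, and a tame library of arity less than $n$. Suppose that, for all $s$ and $\lambda$, the output of a generator is within total variation distance $\eta<1$ of $f_{s,\lambda}$. Then for every fixed $t$,*

$$\limsup_{\lambda\to\infty}\int_{(0,1)^n}\mathsf P_{s,\lambda}\{T\le t\}\,ds\le\eta.$$

*In particular, $\int_{(0,1)^n}\mathsf E_{s,\lambda}T\,ds\to\infty$ as $\lambda\to\infty$.*

Every library has finite arity. So every tame library fails on all three families once $n$ is large enough.

A *formula* $F(s,c)$, with $c\in\mathbb R^r$, is a function obtained from $s_1,\dots,s_n,c_1,\dots,c_r$ by finitely many applications of library functions. Theorem 2 rests on the fact that no choice of the constants $c$ makes a fixed formula approach the mode. We write $|\cdot|$ for the Lebesgue measure of a set.

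**Theorem 3.** *Fix $n\ge2$, a family in Table 1, and a formula $F$ over a tame library of arity less than $n$. Then*

$$v_F(\varepsilon):=\sup_{c}\left|\{s\in(0,1)^n:|F(s,c)-m(s)|\le\varepsilon\}\right|\to0\quad\text{as }\varepsilon\downarrow0.$$

*Proof of Theorem 2.* Fix $\lambda$ and $\omega$. As $s$ varies, the runs with $T\le t$ have at most $2^t$ different sequences of answers. For each sequence, the output is $F(s,c)$, where $c$ does not depend on $s$, and $F$ has at most $t$ constants and $t$ operations. There are finitely many such formulas. Let $v$ be the maximum of their functions $v_F$. By Fubini's theorem, the output $X$ satisfies

$$\int\mathsf P_{s,\lambda}\{T\le t,\ |X-m(s)|\le\varepsilon\}\,ds\le2^tv(\varepsilon).$$

Together with (2), this gives

$$\int\mathsf P_{s,\lambda}\{T\le t\}\,ds\le2^tv(\varepsilon)+\frac2\theta e^{-\theta\varepsilon/\delta}+\eta.$$

Take $\varepsilon=\lambda^{-1/4}$ and apply Theorem 3. The lower limit of the averaged expected time is then at least $(1-\eta)t$ for every $t$. ∎

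**Remark: THE MEAN DOES NOT HELP.** By (2), the mean and the median tend to $m(s)$ uniformly as $\lambda\to\infty$. Theorem 3, with $\lambda$ among the constants, shows that neither has a formula over a tame library of arity less than $n$.

**Remark: SUPERPOSITIONS.** On no nonempty open subset of $(0,1)^n$ is $m$ a finite superposition of algebraic operations and real analytic functions of fewer than $n$ variables. Otherwise we could shrink the open set, one operation at a time, until each analytic function is used only on a compact box within its domain. The restricted functions would form a tame library, contradicting Theorem 3.

The proof of Theorem 3 starts from a simple observation. A function of fewer than $n$ intermediate results is constant along some direction in the space of the parameters $s$. In Sec. 5 we show that, after a passage to the limit, this leaves a linear differential equation along some direction. In Secs. 6 through 9 we show that such an equation cannot produce the mode.

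## 5. Limits of formulas

From here through Sec. 9, assume that Theorem 3 fails for $F$. Since $v_F$ is monotone, there is a $\gamma>0$ such that $v_F(\varepsilon)>\gamma$ for all $\varepsilon>0$.

### 5.1. A common box

Let $W_0$ be the set in the definition of $v_F$. For $w>0$ and $1\le j\le n$, put

$$W_j=\{s:s+[0,w]\mathbf e_j\subseteq W_{j-1}\},$$

where $\mathbf e_j$ is the $j$-th unit vector. These sets form definable families with parameters $(c,\varepsilon,w)$. By (T1), every line parallel to an axis meets each of them in at most $N$ intervals, with $N$ independent of the parameters. Thus $|W_j|\ge|W_{j-1}|-Nw$.

Take $w=\gamma/(nN)$. If $|W_0|>\gamma$, then $W_n$ is nonempty, so $W_0$ contains a cube of side $w$. It therefore contains an open cell of a fixed finite rational grid. Some cell $Q$ occurs for arbitrarily small $\varepsilon$, and hence serves for all $\varepsilon$. By (T2), there is a definable function $c(\varepsilon)$ such that

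$$|F(s,c(\varepsilon))-m(s)|\le\varepsilon,\qquad s\in Q,\ \varepsilon>0.\tag{3}$$

### 5.2. A field of germs

Fields of germs and differentiation at generic points are familiar tools in proofs of undefinability. See van den Dries, Macintyre, and Marker (1997) and Wilkie (2008).

Definable sets with empty interior are nowhere dense, and there are countably many of them. Choose $s^*\in Q$ outside all of them. Then every definable set that contains $s^*$ contains a neighborhood of $s^*$.

Call a definable set $W\subseteq\mathbb R^{n+1}$ *large* if it contains $(s^*,\varepsilon)$ for all small $\varepsilon>0$. By tameness, every finite definable partition of a large set has exactly one large part. A large set contains $V\times(0,\varepsilon_1)$ for some neighborhood $V$ of $s^*$ and some $\varepsilon_1>0$. Indeed, for a small rational $\varepsilon_1$, the set $\{s:\{s\}\times(0,\varepsilon_1)\subseteq W\}$ is definable and contains $s^*$.

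Let $K$ consist of the complex-valued definable functions $g(s,\varepsilon)$, two functions being identified if they agree on a large set. This is a field, and it is algebraically closed by (T2). By (T4), each $\partial_j=\partial/\partial s_j$ is a derivation of $K$.

Let $\Omega\subseteq K$ be the algebraically closed subfield of functions of $s$ alone. An element of $\Omega$ is determined by its value at $s^*$, so we also regard $\Omega$ as a subfield of $\mathbb C$. It contains $s_1,\dots,s_n$ and $m$.

Call $g\in K$ *bounded* if $g(s^*,\varepsilon)$ stays bounded as $\varepsilon\downarrow0$. By (T3), it then has a finite limit at $s^*$, and hence at all nearby $s$. This defines $\lim g\in\Omega$.

**Lemma 1.** *If $g$ is bounded, then so is $\partial_jg$, and $\lim\partial_jg=\partial_j\lim g$.*

*Proof.* We may take $g$ real and, after subtracting $\lim g$, assume that $g\to0$ at all $s$ near $s^*$. Suppose that $\partial_jg(s^*,\varepsilon)$ does not tend to zero. After a change of sign if needed, (T3) gives a rational $q>0$ such that $\partial_jg>q$ on a large set, and thus on some $V\times(0,\varepsilon_1)$. For a small fixed $w>0$, we get $g(s^*+w\mathbf e_j,\varepsilon)-g(s^*,\varepsilon)\ge qw$ for all small $\varepsilon$. This contradicts $g\to0$. ∎

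For a subfield $L\subseteq K$, define the subfield

$$L^\circ=\{\lim g:g\in L\text{ bounded}\}\subseteq\Omega.$$

If $L'$ is algebraic over $L$, then $L'^\circ$ is algebraic over $L^\circ$: divide an algebraic equation by its coefficient of eventually largest modulus, and take limits. If $L$ is algebraically closed, then so is $L^\circ$, because a monic polynomial with bounded coefficients has bounded roots.

### 5.3. The step at which the mode appears

**Lemma 2.** *There are a derivation $D=\sum_jd_j\partial_j$ of $\Omega$, an algebraically closed subfield $k\subseteq\Omega$ with $Dk\subseteq k$, and an element $u\in\Omega\setminus k$, such that:*

*(i) all $s_j$ and $d_j$ lie in $k$, and some $d_j$ equals $1$;*

*(ii) $Du=\alpha u+\beta$ with $\alpha,\beta\in k$;*

*(iii) $m\notin k$, but $m$ is algebraic over $k(u)$.*

*Proof.* **A tower of fields.** We build fields $L_0\subseteq L_1\subseteq\cdots$ in $K$, each closed under all $\partial_j$, that contain the successive intermediate results of $F(s,c(\varepsilon))$. Start with $L_0=\mathbb Q(s_1,\dots,s_n)$.

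The result of an algebraic operation is algebraic over the field generated by its arguments. For such an operation we adjoin the result. Closure under the $\partial_j$ is preserved.

For any other operation, let $g_1,\dots,g_p\in L_{i-1}$ be its arguments, so that $p<n$. We set $L_i=L_{i-1}(G)$, where

$$G=\{\psi(g_1,\dots,g_p,\varepsilon):\psi\text{ real and definable}\}.$$

The constants $c(\varepsilon)$ are introduced at the outset by a step of this kind with $p=0$. By (T4) and the chain rule, for each $g\in G$ there are $\psi_1,\dots,\psi_p\in G$ such that

$$\partial_jg=\sum_{l=1}^p\psi_l\,\partial_jg_l,\qquad1\le j\le n.\tag{4}$$

So $L_i$ is closed under all $\partial_j$.

**The two ends of the tower.** By (3), the last field $L$ of the tower has $m\in L^\circ$. On the other hand, $m$ is transcendental over $L_0^\circ=L_0$. Otherwise $P(s,m(s))=0$ near $s^*$ for a nonzero polynomial $P$ with rational coefficients. At a nearby rational $s$ with $P(s,\cdot)\ne0$, the number $m(s)$ would be algebraic. The equations in Table 1 show that $m(s)\ne0$, and that $e^{m(s)}$ would be algebraic too. This contradicts the Hermite–Lindemann theorem.

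So there is an $i$ such that $m$ is algebraic over $L_i^\circ$ but not over $L_{i-1}^\circ$. This step is not an algebraic extension, so it has the form $L_i=L_{i-1}(G)$.

**A direction.** Since $p<n$, the equations

$$\sum_ja_j\partial_jg_l=0,\qquad 1\le l\le p,$$

have a nonzero solution in $L_{i-1}^n$. Divide by an entry of largest modulus, so that all $a_j$ are bounded and one equals $1$. Put $\Delta=\sum a_j\partial_j$ and $d_j=\lim a_j$, and let $D=\sum d_j\partial_j$. By (4), $\Delta$ vanishes on $G$. By Lemma 1,

$$g\text{ bounded}\quad\Longrightarrow\quad\Delta g\text{ bounded and }\lim\Delta g=D\lim g.\tag{5}$$

An algebraic equation for $m$ over $L_i^\circ$ involves only finitely many elements of $G$. Adjoin them to $L_{i-1}$ one at a time, taking algebraic closures in $K$. We obtain an algebraically closed field $L\supseteq L_{i-1}$ with $\Delta L\subseteq L$, and an element $z$ with $\Delta z=0$, such that $m$ is algebraic over $L(z)^\circ$ but not over $L^\circ$.

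Put $k=L^\circ$. This field is algebraically closed, is stable under $D$ by (5), and satisfies (i). Moreover $L(z)^\circ\ne k$, and so $z\notin L$.

**Rescaling $z$.** We claim that $(z-a)/b$ has a finite limit outside $k$ for some $a,b\in L$. Write $g\sim h$ if $\lim g/h=1$. Every nonzero element of $L(z)$ is an element of $L$ times a product of factors $(z-a)^{\pm1}$ with $a\in L$.

Suppose first that for some $a$, no quotient $(z-a)/b$ with $b\in L\setminus\{0\}$ has a finite nonzero limit. For each $a'\ne a$, either $z-a'\sim z-a$ or $z-a'\sim a-a'$. So each nonzero element of $L(z)$ is asymptotic to some $b(z-a)^j$. A finite nonzero limit forces $j=0$, since $L$ contains all roots of $b$. This gives $L(z)^\circ=k$, which is false.

Thus for every $a$, some $(z-a)/b$ has a finite nonzero limit. If all these limits were in $k$, every $z-a$ would be asymptotic to an element of $L$, and again $L(z)^\circ=k$. The claim follows. Write

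$$U=\frac{z-a}{b},\qquad u=\lim U\notin k.$$

**The equation for $u$.** The element $u$ is transcendental over $k$. If a nonzero polynomial over $L$ is divided by a coefficient of largest modulus, its value at $U$ therefore tends to a nonzero element of $k[u]$. This has two consequences. First, $L(z)^\circ=k(u)$, which proves (iii). Second, a polynomial in $U$ over $L$ is bounded only if all its coefficients are.

Now

$$\Delta U=-\frac{\Delta b}{b}\,U-\frac{\Delta a}{b}$$

is bounded by (5). So both coefficients are bounded, and taking limits proves (ii). ∎

## 6. Two lemmas on exponentials

Keep $D$, $k$ and $u$ from Lemma 2. Let $\tilde k$ be the algebraic closure of $k(u)$ in $\Omega$. It is stable under $D$ and contains $m$.

The first lemma is close to the results of Rosenlicht (1969), and its residue argument is of the kind used by Ax (1971). We give a full proof because $D$ may have constants outside $k$. We use the following theorem of Seidenberg (1966): a derivation that preserves a Noetherian domain containing $\mathbb Q$ also preserves its integral closure in its fraction field.

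**Lemma 3.** *If $g,\rho\in\tilde k$, $\rho\ne0$ and $Dg=D\rho/\rho$, then $Dg\in k$.*

*Proof.* Let $'$ denote the derivation $d/du$ of $\tilde k$, whose kernel is $k$. For $v,w\in\tilde k$ with $w\ne0$,

$$v'=w'/w\quad\Longrightarrow\quad v,w\in k.\tag{6}$$

Indeed, at each place of the function field $k(u,v,w)$ over $k$, the residue of $dv$ is zero, while that of $dw/w$ is the order of $w$. So $w$ has no zeros or poles. Hence $w\in k$ and $v'=0$.

The lemma is clear if $\rho\in k$. Otherwise, (6) shows that

$$h=g'-\rho'/\rho\ne0.$$

The commutator of $D$ and $d/du$ is a derivation that vanishes on $k$ and maps $u$ to $-\alpha$. Thus $D(v')=(Dv)'-\alpha v'$ for all $v\in\tilde k$, and

$$Dh=(Dg-D\rho/\rho)'-\alpha h=-\alpha h.\tag{7}$$

Put $H=k(u,h)$. An automorphism $\sigma$ of $\tilde k$ over $H$ commutes with $d/du$ and fixes $h$. So (6) applies to $v=\sigma g-g$ and $w=\sigma\rho/\rho$, and both lie in $k$. Since $g$ and $\rho$ have finitely many conjugates, $v=0$ and $w$ is a root of unity. Thus $g\in H$, and $\rho^N\in H$ for some $N\ge1$. Replacing $(g,\rho)$ by $(Ng,\rho^N)$, we may assume that $g,\rho\in H$.

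By (7) and Lemma 2(ii), $D$ preserves each of the four rings

$$k[u,h],\quad k[u,1/h],\quad k[1/u,h],\quad k[1/u,1/h].$$

The local ring $\mathcal O$ of any place of $H$ over $k$ contains one of these rings, and is a localization of its integral closure. By Seidenberg's theorem, $D\mathcal O\subseteq\mathcal O$.

We show that $Dg\in\mathcal O$. This is immediate if $g\in\mathcal O$. Suppose that $g$ has a pole of order $j\ge1$, and let $\tau$ generate the maximal ideal of $\mathcal O$. If $l$ is the order of $\rho$, then

$$D\rho/\rho\in l\,D\tau/\tau+\mathcal O.$$

If $D\tau$ were a unit, $Dg$ would have a pole of order $j+1\ge2$, whereas $D\rho/\rho$ has at most a simple pole. So $D\tau\in\tau\mathcal O$, and $Dg=D\rho/\rho\in\mathcal O$.

Thus $Dg$ has no poles, and it lies in $k$. ∎

The second lemma adapts the classical proof that exponentials are linearly independent.

**Lemma 4.** *Let $t_0,\dots,t_n\in\Omega$ be positive real numbers with sum $1$, and suppose that each $Dt_i/t_i$ lies in $\tilde k$. Then there are nonzero $\rho_i\in\tilde k$ with $D\rho_i/\rho_i=Dt_i/t_i$.*

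*Proof.* Put $t_{-1}=-1$, so that $\sum_{i=-1}^nt_i=0$. Call two indices $i,j$ equivalent if

$$Dt_i/t_i-Dt_j/t_j=D\rho/\rho$$

for some nonzero $\rho\in\tilde k$. We must show that there is only one class.

For each class $J$, choose one of its terms and call it $t_J$. Let $C$ be the kernel of $D$ in $\Omega$, and let $(c_\nu)$ be a basis of the field $C$ over $C\cap\tilde k$. For $i\in J$, the ratio $t_i/t_J$ is an element of $\tilde k$ times an element of $C$. So $t_i$ lies in the $\tilde k$-span of the products $c_\nu t_J$.

These products, over all $\nu$ and $J$, are linearly independent over $\tilde k$. To see this, take a shortest relation $\sum b_\mu x_\mu=0$ among them, with $b_1=1$, and write $\gamma_\mu=Dx_\mu/x_\mu\in\tilde k$. Applying $D-\gamma_1$ gives a shorter relation, whose coefficients must all vanish. Thus

$$Db_\mu/b_\mu=\gamma_1-\gamma_\mu.$$

All $x_\mu$ therefore come from the same class. Then $\gamma_\mu=\gamma_1$ and $b_\mu\in C\cap\tilde k$, which contradicts the choice of the basis.

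It follows that $\sum_{i\in J}t_i=0$ for every class $J$. As $t_{-1}$ is the only negative term, every class contains the index $-1$. ∎

## 7. Example 1: the extended log-gamma densities

Consider family I. Put $s_0=1$ and $t_i=s_ie^{s_im}$ for $0\le i\le n$. These elements of $\Omega$ are positive, they sum to $1$, and

$$Dt_i/t_i=Ds_i/s_i+D(s_im)\in\tilde k.$$

Take $\rho_i$ from Lemma 4. Lemma 3, with $g=s_im$ and $\rho=\rho_i/s_i$, gives $D(s_im)\in k$ for all $i$. In particular, $Dm\in k$.

By Lemma 2(i), there is a $j$ with $Ds_j=d_j=1$. Then

$$m=D(s_jm)-s_jDm\in k.$$

This contradicts Lemma 2(iii), and proves Theorem 3 for family I. ∎

## 8. Example 2: the extended Losev densities

For family II, put $s_0=1$ and $t_i=s_ie^{(1+s_i)m}$. These are again positive with sum $1$. Lemmas 4 and 3 give $D((1+s_i)m)\in k$ for $0\le i\le n$, and the case $i=0$ gives $Dm\in k$. With $j$ as before,

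$$m=D((1+s_j)m)-(1+s_j)Dm\in k,$$

which is the same contradiction. ∎

## 9. Example 3: polynomially tilted secant densities

For family III, put $q(Y)=\sum_i1/(Y+s_i)\in k(Y)$. Since $\tanh m=q(m)$,

$$e^{2m}=\frac{1+q(m)}{1-q(m)}\in\tilde k.$$

Lemma 3, with $g=2m$ and $\rho=e^{2m}$, gives $Dm\in k$. Applying $D$ to the equation for the mode yields

$$\left(1-q(Y)^2\right)Dm=-\sum_{i=1}^n\frac{Dm+d_i}{(Y+s_i)^2}$$

at $Y=m$. Since $m$ is transcendental over $k$, this is an identity in $k(Y)$.

Evaluation at $Y=\infty$ gives $Dm=0$. The $s_i$ are distinct by the choice of $s^*$, so every $d_i$ vanishes. This contradicts Lemma 2(i), and completes the proof of Theorem 3. ∎

## 10. When the library is not tame

Some restriction on the library is necessary. By Kolmogorov's theorem (1957), the continuous function $m$ on $[0,1]^n$ is a superposition of addition and finitely many continuous univariate functions. With those functions in the library, the algorithm of Sec. 3 is uniformly fast.

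Unit-cost truncation has the same effect, through the familiar device of packing a table into one real number. For $j\ge1$, give the dyadic cube of side $2^{-j}$ that contains $s$ the index

$$N=2^{nj}+\sum_{i=1}^n2^{(i-1)j}\lfloor2^js_i\rfloor.$$

Let $a_N=\lfloor2^j(m+A)\rfloor$, with $m$ evaluated at the center of that cube, and let $a_N=0$ for unused indices. Choose an integer $B\ge2$ such that $a_N<2^{BN}$ for all $N$, and put $\xi=\sum_Na_N2^{-BN^2}$. Then

$$a_N=\lfloor2^{BN^2}\xi\rfloor\bmod2^{BN}.$$

Since $m$ is Lipschitz, $z=2^{-j}a_N-A$ is within $O(2^{-j})$ of $m(s)$. So the single constant $\xi$ and a bounded number of operations supply the approximate mode needed in Sec. 3, for any $\lambda$.

**Remark: CHARGING FOR LARGE ARGUMENTS.** Theorem 2 remains true if $\lfloor x\rfloor$ and $\sin x$ are admitted at any cost of at least one step that tends to infinity with $|x|$, however slowly. A run of cost at most $t$ uses them only on a bounded interval that depends on $t$. There, truncation is an algebraic operation, and the sine is definable from $\arctan$, whose addition preserves tameness (Speissegger 1999). The proof of Theorem 2 treats each $t$ separately.

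## 11. Conclusion

The location parameter required by the algorithms of Devroye (2025) cannot always be recovered in bounded time from an analytic form of the density. Among tame libraries, the least arity that permits uniformly fast simulation of a family in Table 1 is exactly $n$, for every $n\ge2$. No finite tame library therefore serves all elementary log-concave families.

Our lower bound gives divergence of the expected time but no rate, and we do not know whether the order $\log\log\lambda$ in Theorem 1 is optimal for libraries of arity less than $n$. Also, polynomial roots take one step in our model, so the method gives no bound for densities with polynomial logarithms. Determining the number of arguments needed for those densities, when algebraic operations are counted as well, leads back to Hilbert's original question.

## References

Ax, J. 1971. On Schanuel's conjectures. *Annals of Mathematics* 93:252–68.

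Chewi, S., P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet. 2021. The query complexity of sampling from strongly log-concave distributions in one dimension. arXiv:2105.14163.

Devroye, L. 1984. A simple algorithm for generating random variates with a log-concave density. *Computing* 33:247–57.

Devroye, L. 1986. *Non-uniform random variate generation*. New York: Springer-Verlag.

Devroye, L. 2025. Inequalities and simulation methods for univariate log-concave densities. *Communications in Statistics - Simulation and Computation*. doi: 10.1080/03610918.2025.2477712.

Devroye, L. 2026. The acceptance-complement method revisited. arXiv:2607.21275.

Devroye, L., and J. R. Hill. 2026. The Pearson IV distribution: Random variate generation and applications. arXiv:2605.01586.

Hilbert, D. 1902. Mathematical problems. *Bulletin of the American Mathematical Society* 8:437–79.

Kolmogorov, A. N. 1957. On the representation of continuous functions of several variables by superpositions of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* 114:953–6.

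Ostrowski, A. 1920. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift* 8:241–98.

Renegar, J. 1987. On the worst-case arithmetic complexity of approximating zeros of polynomials. *Journal of Complexity* 3:90–113.

Rolin, J.-P., T. Servi, and P. Speissegger. 2024. Multisummability for generalized power series. *Canadian Journal of Mathematics* 76:458–94.

Rosenlicht, M. 1969. On the explicit solvability of certain transcendental equations. *Publications Mathématiques de l'IHÉS* 36:15–22.

Seidenberg, A. 1966. Derivations and integral closure. *Pacific Journal of Mathematics* 16:167–73.

Speissegger, P. 1999. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik* 508:189–211.

Stepanova, M. A. 2019. Analytic complexity of differential algebraic functions. *Sbornik: Mathematics* 210:1774–87.

van den Dries, L. 1998. *Tame topology and o-minimal structures*. Cambridge: Cambridge University Press.

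van den Dries, L., A. Macintyre, and D. Marker. 1997. Logarithmic-exponential power series. *Journal of the London Mathematical Society* 56:417–34.

van den Dries, L., and C. Miller. 1994. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85:19–56.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9:1051–94.

Wilkie, A. J. 2008. Some local definability theory for holomorphic functions. In *Model theory with applications to algebra and analysis*, Vol. 1, 197–213. Cambridge: Cambridge University Press.
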